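# Which Operators Satisfy the Convergence Criterion for Stationary Inclusions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $-u\in N_K(Au+f)$, where $X$ is a real reflexive Banach space, $A:X\to X^*$, $K\subset X^*$ is nonempty, closed and convex, and $f\in X^*$. Sofonea and Tarzia characterized the sequences converging to its solution when $X$ is a Hilbert space and $A$ is strongly monotone and Lipschitz continuous. With no prior assumption on $A$, we prove that the inclusion is solvable and their criterion holds for all $K$ and $f$ if and only if $A$ is a homeomorphism and every sequence satisfying $\langle Au_n-Au_k,u_n\rangle\le 0$ for $k<n$ converges. Such an operator need not be monotone, coercive or bounded on bounded sets. For these operators we obtain a pointwise form of the criterion, continuous dependence on $K$, $A$ and $f$ simultaneously and, in Hilbert spaces, the convergence of a penalty method. Two examples from mechanics illustrate the results.

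**Keywords:** stationary inclusion; convergence criterion; inverse variational inequality; Mosco convergence; invariance of domain; penalty method

**MSC:** 47J22; 47J20; 49J40; 74M10

## 1. Introduction

The convergence of approximations to a nonlinear problem is usually proved separately for each method. A convergence criterion replaces these proofs by one test, which is passed by exactly those sequences that converge to the solution. Sofonea and Tarzia [1, Theorem 2] found such a test for the inclusion

$$-u\in N_K(Au+f),\tag{1}$$

where $N_K$ is the normal cone of a closed convex set $K$ in a Hilbert space and $A$ is strongly monotone and Lipschitz continuous. They asked whether the assumptions on $A$ can be relaxed, whether the solution depends continuously on all three data at once, and whether discrete approximations converge. The first question leads to the following problem.

**Problem 1.** *Describe the operators $A$ such that, for every $K$ and $f$, inclusion (1) is solvable and the criterion of [1] holds.*

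Related criteria are known for elliptic and history-dependent variational inequalities in Hilbert spaces [2,3]. In [2], too, strong monotonicity and Lipschitz continuity are assumed, and their removal is left open. Inclusion (1) is also called an inverse variational inequality. Its well-posedness was studied in finite dimensions in [4], and its stability for monotone mappings in reflexive spaces in [5]. The classical sufficient conditions for strong convergence of approximations go back to Mosco [6] and to Browder's condition $(S_+)$ [7]. Conditions that are necessary and sufficient for a whole family of problems are known in other settings, such as best approximation from convex sets [8] and Galerkin approximation of linear equations [9]. We know of no such condition for (1).

In this paper we solve Problem 1 in every reflexive Banach space. The answer involves $A$ alone. It contains all continuous strongly monotone operators, as well as operators that are neither monotone nor coercive. On the other hand, it excludes some strictly monotone, coercive, bi-Lipschitz operators for which (1) is always uniquely solvable. We also answer the other two questions of [1] for the operators so described.

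Section 2 contains preliminary material and two examples. The main result, Theorem 2, is proved in Section 3. Section 4 deals with perturbed data, discretization and penalization. Sections 5 and 6 give examples from contact and solid mechanics, and Section 7 concludes.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real reflexive Banach space and $\langle v,w\rangle$ is the pairing of $v\in X^*$ with $w\in X$. Both norms are written $\|\cdot\|$, and $d(v,K)$ is the distance from $v$ to $K$. A Hilbert space is identified with its dual. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Subsequences are not relabelled.

Let $\mathcal K$ be the family of nonempty closed convex subsets of $X^*$. For $A:X\to X^*$, $K\in\mathcal K$ and $f\in X^*$, inclusion (1) means

$$Au+f\in K,\qquad \langle Au+f-v,u\rangle\le0\quad\forall\,v\in K.\tag{2}$$

Given a solution $u$ and a sequence $\{u_n\}\subset X$, consider the statements

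$$u_n\to u\quad\text{in }X,\tag{3}$$

$$\begin{cases}\text{there exists }0\le\varepsilon_n\to0\text{ such that } d(Au_n+f,K)\le\varepsilon_n\text{ and}\\ \langle Au_n+f-v,u_n\rangle\le\varepsilon_n(1+\|v\|)\quad\forall\,v\in K,\ n\in\mathbb N.\end{cases}\tag{4}$$

The result we improve is the following. It is not used in our proofs.

**Theorem 1** ([1, Theorems 1 and 2])**.** *Let $X$ be a Hilbert space and let $A$ be strongly monotone and Lipschitz continuous. For all $K\in\mathcal K$ and $f\in X$, inclusion (1) has a unique solution, and (3) is equivalent to (4).*

**Definition 1** ([6])**.** *For sets in $\mathcal K$, we write $K_n\xrightarrow{M}K$ if*

*(M1) every $v\in K$ is the strong limit of a sequence $v_n\in K_n$;*

*(M2) whenever $n_j\to\infty$, $v_j\in K_{n_j}$ and $v_j\rightharpoonup v$, we have $v\in K$.*

Convergence in the Hausdorff distance implies Mosco convergence. The next two notions are the ones in which our answer is stated.

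**Definition 2.** *A sequence $\{u_n\}\subset X$ is* descending *if $\langle Au_n-Au_k,u_n\rangle\le0$ whenever $k<n$. It is* almost descending *if there exists $0\le\eta_k\to0$ such that*

$$\limsup_{n\to\infty}\frac{\langle Au_n-Au_k,u_n\rangle}{1+\|u_n\|}\le\eta_k\qquad\forall\,k\in\mathbb N.\tag{5}$$

Descending sequences are almost descending, and both properties pass to subsequences. We also use the condition

$$\langle Aw-Az,w\rangle\le0\quad\text{and}\quad\langle Az-Aw,z\rangle\le0\quad\Longrightarrow\quad w=z.\tag{W}$$

This is a form of the weak axiom of revealed preference [10]. Strictly monotone operators satisfy (W), as one sees by adding the two inequalities. Condition (W) also holds if every descending sequence converges, since the two inequalities make $w,z,w,z,\dots$ descending.

A map $F$ from a subset of a Banach space $E$ into $E^*$ is *strictly pseudomonotone* [11] if $x\ne y$ and $\langle Fx,y-x\rangle\ge0$ imply $\langle Fy,y-x\rangle>0$. The following fact is known; see [12].

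**Proposition 1.** *Let $C$ be a nonempty bounded closed convex subset of a reflexive space $E$, and let $F:C\to E^*$ be continuous and strictly pseudomonotone. Then there is $x\in C$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in C$.*

**Proof.** By the Hartman–Stampacchia theorem [13], the inequality is solvable on the convex hull of any finite subset of $C$. Hence the weakly compact sets $\{x\in C:\langle Fy,y-x\rangle\ge0\}$, $y\in C$, have the finite intersection property. Take a common point $x$, replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. □

**Proposition 2.** *Assume (W).*

*(i) The operator $A$ is injective, (1) has at most one solution, and $\langle Aw-A0,w\rangle>0$ for $w\neq0$.*

*(ii) If $A$ is continuous, then $t\mapsto\langle A(tw),w\rangle$ is strictly increasing on $[0,\infty)$ for each $w\ne0$, and an almost descending sequence has at most one strong cluster point.*

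*(iii) If $A$ is bijective, then $B=A^{-1}$ is strictly pseudomonotone, that is,*

$$\sigma\ne\tau,\quad\langle\tau-\sigma,B\sigma\rangle\ge0\quad\Longrightarrow\quad\langle\tau-\sigma,B\tau\rangle>0.\tag{6}$$

*Moreover,*

$$\langle\tau-v,B\tau\rangle\le0\quad\Longrightarrow\quad\langle\tau-v,B\tau'\rangle\le0\quad\forall\,\tau'\in[v,\tau].\tag{7}$$

**Proof.** (i) Two points with the same image satisfy both inequalities in (W), and so do two solutions of (1). For the last assertion take $z=0$ in (W).

(ii) The function is injective by (W), and by (i) it exceeds its value at $0$ when $t>0$. Being continuous, it is strictly increasing. Let $w,z$ be cluster points of an almost descending sequence. In (5), let $u_n\to w$ and then $u_k\to z$ along subsequences. This gives $\langle Aw-Az,w\rangle\le0$. By symmetry and (W), $w=z$.

(iii) Implication (6) restates (W). If $\tau'\ne\tau$, then $\tau'-\tau$ is a positive multiple of $v-\tau$, so (7) follows from (6) applied to the pair $\tau,\tau'$. □

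The next two examples will show that the usual hypotheses of monotone operator theory do not answer Problem 1.

**Example 1.** Let $X$ be a Hilbert space and let $A$ be a homeomorphism of $X$ that fixes $0$ and maps each ray from the origin onto itself. If $\{u_n\}$ is descending and $\sigma_n=Au_n$, then $\langle\sigma_n-\sigma_k,\sigma_n\rangle\le0$ for $k<n$, and hence

$$\|\sigma_n-\sigma_k\|^2\le\|\sigma_k\|^2-\|\sigma_n\|^2.$$

Thus $\{\sigma_n\}$ is Cauchy and $\{u_n\}$ converges.

For instance, let $\dim X=\infty$ and let $\alpha$ be a positive continuous function on the unit sphere with $\inf\alpha=0$ and $\sup\alpha=\infty$. For $\|e\|=1$, put $A(te)=te$ if $0\le t\le1$ and $A(te)=t^{\alpha(e)}e$ if $t\ge1$. This operator is unbounded on the sphere of radius $2$. It is not coercive, since $\inf_e\langle A(te),e\rangle=1$ for all $t\ge1$. To see that it is not monotone, choose unit vectors with $c=\langle e,e'\rangle>0$ and $\alpha(e)>\alpha(e')$. For $w=te$, $z=2te'/c$ and large $t$,

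$$\langle Aw-Az,w-z\rangle=-t^{1+\alpha(e)}+O(t^{1+\alpha(e')})<0.$$

**Example 2.** Let $X=\ell^2\times\ell^2$ and $J(x,y)=(-y,x)$. Let $P$ be the projection onto the closed unit ball, and let $D$ divide the $n$th coordinate of both factors by $n$. Set

$$B=J+\tfrac14(I-P+D).$$

The second term is strictly monotone and $\frac12$-Lipschitz. So $B$ is a strictly monotone bi-Lipschitz bijection, and $\langle B\sigma,\sigma\rangle\ge\frac14\|\sigma\|(\|\sigma\|-1)$. It follows that $A=B^{-1}$ is strictly monotone, bi-Lipschitz and coercive. Proposition 1, applied to $B$ on the intersection of $K-f$ with a large ball, shows that (1) is uniquely solvable for all $K$ and $f$.

Now take $K=\ell^2\times\{0\}$ and $f=0$, so that $u=0$. Let $\{e_n\}$ be the canonical basis of $K$ and put $u_n=Be_n=Je_n+e_n/(4n)$. Then (4) holds with $\varepsilon_n=1/(4n)$, although $\|u_n\|\ge1$.

## 3. A Convergence Criterion

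Besides (3) and (4), we consider a test that requires no uniformity in $v$:

$$d(Au_n+f,K)\to0,\qquad\limsup_{n\to\infty}\frac{\langle Au_n+f-v,u_n\rangle}{1+\|u_n\|}\le0\quad\forall\,v\in K.\tag{8}$$

Our main result reads as follows.

**Theorem 2.** *Let $X$ be a real reflexive Banach space and let $A:X\to X^*$ be any operator. The following assertions are equivalent.*

*(a) For all $K\in\mathcal K$ and $f\in X^*$, inclusion (1) has a solution $u$ such that (3) and (4) are equivalent for every sequence $\{u_n\}$.*

*(b) For all $K\in\mathcal K$ and $f\in X^*$, inclusion (1) has a solution $u$ such that (3) and (8) are equivalent for every sequence $\{u_n\}$.*

*(c) $A$ is a homeomorphism of $X$ onto $X^*$, and every descending sequence converges.*

*(d) $A$ is continuous, and every almost descending sequence converges.*

*When they hold, the solution of (1) is unique.*

We call such an operator *admissible*. The proof uses four lemmas. For a bijective $A$ with inverse $B$, they involve the following variant of Browder's condition $(S_+)$:

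$$\tau_n\rightharpoonup\sigma,\quad v_n\to\sigma,\quad\langle\tau_n-v_n,B\tau_n\rangle\le0\ \ \forall\,n\quad\Longrightarrow\quad\tau_n\to\sigma.\tag{S}$$

The first lemma is an invariance of domain result. For monotone operators such results rest on Minty's theory [14]. Here we instead rescale along rays so that $\langle Fr,r\rangle=1$, as in the budget identity of demand theory. This turns (W) into strict pseudomonotonicity of the rescaled map $F$.

**Lemma 1.** *Let $A$ be continuous, satisfy (W) and have closed range. Assume that $w_n\to w$ whenever $\{w_n\}$ is bounded and $Aw_n\to Aw$. Then $A$ is a homeomorphism onto $X^*$.*

**Proof.** Subtracting a constant, we may assume $A0=0$. If $\dim X=1$, then $A$ is a continuous injective real function with closed range, and the result is clear. Let $\dim X\ge2$.

*(Step i) The rescaled map.* Fix $u\ne0$ and put $\sigma=Au$, $t_0=\langle\sigma,u\rangle>0$ and $q=u/t_0$. Then $\langle A(t_0q),q\rangle=1$. By Proposition 2(ii) and continuity, there is a closed ball $D$, with centre $q$ and radius $\rho<\|q\|$, on which

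$$\langle A(t_0r/2),r\rangle<1<\langle A(2t_0r),r\rangle.$$

So each $r\in D$ determines a unique $t(r)\in(t_0/2,2t_0)$ with $\langle A(t(r)r),r\rangle=1$. By uniqueness, $t(\cdot)$ is continuous. The map $Fr=A(t(r)r)$ is continuous and satisfies $Fq=\sigma$ and $\langle Fr,r\rangle=1$. Decreasing $\rho$, we may assume $\|Fr\|\le M$ on $D$.

Suppose that $\langle Fr,r'\rangle\ge1$ and $\langle Fr',r\rangle\ge1$. Then (W) shows that $t(r)r$ and $t(r')r'$ are the same point $w$. Hence $t(r)=\langle Aw,w\rangle=t(r')$ and $r=r'$. Thus

$$r\ne r',\quad\langle Fr,r'\rangle\ge1\quad\Longrightarrow\quad\langle Fr',r\rangle<1,\tag{9}$$

which says that $F$ is strictly pseudomonotone.

*(Step ii) An auxiliary inequality.* Let $\sigma_n\to\sigma$. The points $q_n=q/\langle\sigma_n,q\rangle$ tend to $q$, and we consider only $n$ for which $\|q_n-q\|\le\rho/2$. Apply Proposition 1 to $F$ on

$$C_n=\{r\in D:\langle\sigma_n,r\rangle=1\}.$$

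We obtain $r_n\in C_n$ such that $\phi_n=Fr_n-\sigma_n$ is nonnegative on $C_n$ and vanishes at $r_n$.

We claim that $\langle\phi_n,q_n\rangle\to0$. Otherwise, along a subsequence, $\langle Fr_n,q\rangle\ge1+\eta$ for some $\eta>0$, and $r_n\rightharpoonup r\in D$ with $\langle\sigma,r\rangle=1$. Let $q'\in D$ satisfy $M\|q'-q\|\le\eta$. Then $\langle Fr_n,q'\rangle\ge1$, so $\langle Fq',r_n\rangle\le1$ by (9). In the limit, $\langle Fq',r\rangle\le1$.

If $r=q$, this fails for $q'=(1-s)q$ with small $s>0$. If $r\ne q$, take $q'=(1-s)q+sr$ with small $s>0$. Since $\langle Fq,q'\rangle=1$, (9) gives $\langle Fq',q\rangle<1$. Therefore

$$1=\langle Fq',q'\rangle=(1-s)\langle Fq',q\rangle+s\langle Fq',r\rangle<1.$$

This contradiction proves the claim.

*(Step iii) Local surjectivity.* If $h\in\ker\sigma_n$ and $\|h\|\le\rho/2$, then $q_n\pm h\in C_n$, so $|\langle\phi_n,h\rangle|\le\langle\phi_n,q_n\rangle$. Every $x\in X$ can be written as $\langle\sigma_n,x\rangle q_n+h$ with $h\in\ker\sigma_n$ and $\|h\|\le c\|x\|$, where $c$ is independent of $n$. Hence $\phi_n\to0$.

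The bounded sequence $w_n=t(r_n)r_n$ thus satisfies $Aw_n\to Au$. By assumption, $w_n\to u$, and so $r_n=w_n/\langle Aw_n,w_n\rangle\to q$. For large $n$, the point $r_n$ is interior to $D$. Then $\phi_n$ vanishes on $\ker\sigma_n$ as well as at $r_n\notin\ker\sigma_n$, which forces $\phi_n=0$. We have shown that $\sigma_n=Aw_n$ for large $n$, with $w_n\to u$.

*(Step iv) Conclusion.* By Step iii, the set $A(X)\setminus\{0\}$ is open and $A^{-1}$ is continuous on it. This set is also nonempty and relatively closed in the connected set $X^*\setminus\{0\}$. Hence $A$ is onto.

It remains to prove continuity of $A^{-1}$ at $0$. Given $\epsilon>0$, the assumption yields $\delta>0$ such that $\|Aw\|\ge\delta$ when $\|w\|=\epsilon$. The image of $\{0<\|v\|<\delta\}$ under $A^{-1}$ is connected, avoids the sphere of radius $\epsilon$, and contains all small nonzero $w$. It therefore lies inside that sphere. □

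**Lemma 2.** *If (a) holds, then $A$ is a homeomorphism onto $X^*$ and satisfies (W) and (S).*

**Proof.** We take $f=0$. A constant sequence whose value solves (1) satisfies (4), so the solution is unique. Two points satisfying the inequalities in (W) both solve (1) with $K=[Aw,Az]$. This proves (W). Solvability for singletons shows that $A$ is onto. For $K=\{Aw\}$ the solution is $w$, and the implication (3)⇒(4) shows that $A$ is continuous at $w$.

For the same $K$, the implication (4)⇒(3) gives the last assumption of Lemma 1. Hence $A$ is a homeomorphism.

Suppose that (S) fails. Along a subsequence, $\|\tau_n-v_n\|\ge\rho>0$. We may take $\rho$ so small that $B$ is bounded on the ball of radius $2\rho$ about $\sigma$. By (7), the hypotheses in (S) are preserved if $\tau_n$ is moved along $[v_n,\tau_n]$. We may therefore assume that

$$\|\tau_n-v_n\|=\rho,\qquad u_n:=B\tau_n\rightharpoonup w.$$

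Choose $h\in X^*$ with $\langle h,w\rangle=1$, or $h=0$ if $w=0$, and put

$$y_n=\tau_n-\sigma-\langle\tau_n-\sigma,w\rangle h.$$

Then $y_n\rightharpoonup0$, $\langle y_n,w\rangle=0$ and $\tau_n-\sigma-y_n\to0$. For fixed $k$, both $\langle y_k,u_n\rangle$ and $\langle y_n,u_k\rangle$ tend to zero. An inductive choice of a subsequence gives

$$|\langle y_k,u_n\rangle|\le\frac1{\max\{k,n\}}\qquad\text{for }k\ne n.$$

Let $K=\sigma+\overline{\operatorname{co}}\{y_k:k\in\mathbb N\}$. Then $d(\tau_n,K)\to0$, and

$$\langle\tau_n-\sigma-y_k,u_n\rangle\le\begin{cases}\|v_n-\sigma\|\,\|u_n\|+1/n,&k\ne n,\\ \|\tau_n-\sigma-y_n\|\,\|u_n\|,&k=n.\end{cases}$$

Both bounds tend to zero, so (4) holds for this $K$. By (a), $\{u_n\}$ converges strongly. So does $\tau_n=Au_n$, necessarily to $\sigma$. This contradicts $\|\tau_n-v_n\|=\rho$. □

**Lemma 3.** *If (c) holds, then $A$ satisfies (W) and (S), and (1) is solvable for all $K\in\mathcal K$ and $f\in X^*$.*

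**Proof.** Condition (W) was noted in Section 2.

*(Step i) Solvability.* Replacing $K$ by $K-f$, assume $f=0$. Fix $v_0\in K$ and let $K_n=\{v\in K:\|v-v_0\|\le n\}$. Proposition 1 gives $\sigma_n\in K_n$ with $\langle\sigma_n-v,B\sigma_n\rangle\le0$ for all $v\in K_n$. Since the sets $K_n$ increase, $\{B\sigma_n\}$ is descending. Its limit satisfies (2).

*(Step ii) Consequences of the failure of (S).* Suppose that (S) fails. Along a subsequence, $\|\tau_n-\sigma\|\ge\rho>0$. Since $\tau_n\rightharpoonup\sigma$, only finitely many $\tau_n$ equal $A0$. We may therefore assume that $e_n=B\tau_n/\|B\tau_n\|\rightharpoonup w$. From $\langle v_n-\tau_n,e_n\rangle\ge0$ we get

$$\liminf_{n\to\infty}\langle v-\tau_n,e_n\rangle\ge\langle v-\sigma,w\rangle\qquad\forall\,v\in X^*.\tag{10}$$

Moreover,

$$\liminf_{n\to\infty}d(\tau_n,C)\ge\rho/2\qquad\text{for every nonempty compact }C\subset X^*.\tag{11}$$

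Indeed, otherwise $\lim\|\tau_n-p\|<\rho/2$ for some $p\in C$ along a subsequence. Weak lower semicontinuity gives $\|\sigma-p\|<\rho/2$, and then $\|\tau_n-\sigma\|<\rho$ for large $n$.

We shall construct $\{x_n\}\subset X^*$ such that

$$\langle x_k-x_n,Bx_n\rangle\ge0,\qquad\|x_k-x_n\|\ge\rho/6\qquad\text{for }k<n.\tag{12}$$

This contradicts (c): the sequence $\{Bx_n\}$ is descending, so it converges, and then so does $\{x_n\}$.

*(Step iii) The case $w\ne0$.* Let $H=\{v:\langle v-\sigma,w\rangle>0\}$ and pick $x_1\in H$. Suppose $x_1,\dots,x_n\in H$ have been chosen, and let $P$ be their convex hull. By (10), (11) and $\tau_m\rightharpoonup\sigma$, for large $m$ we have

$$\langle x-\tau_m,B\tau_m\rangle>0\ \ \forall\,x\in P,\qquad d(\tau_m,2P-P)\ge\rho/3,$$

and the compact convex set

$$Q=\{(1-s)x+s\tau_m:x\in P,\ 0\le s\le\tfrac12\}$$

lies in $H$. Fix such an $m$. By Proposition 1, there is $y=(1-s)x+s\tau_m\in Q$ with $\langle v-y,By\rangle\ge0$ for all $v\in Q$.

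Since $\langle y-\tau_m,B\tau_m\rangle>0$, (6) gives $\langle y-\tau_m,By\rangle>0$, that is, $\langle\tau_m-x,By\rangle<0$. If $s<\frac12$, then $y+t(\tau_m-x)\in Q$ for small $t>0$, contrary to the choice of $y$. Hence $s=\frac12$, and

$$\|y-x_k\|=\tfrac12\|\tau_m-(2x_k-x)\|\ge\rho/6\qquad(k\le n).$$

As $P\subset Q\subset H$, the choice $x_{n+1}=y$ continues the construction.

*(Step iv) The case $w=0$.* Here we allow the earlier terms to move. Call a finite list *good* if it satisfies (12) with the first inequality strict. Start with any list of length one.

Let $(x_1^n,\dots,x_n^n)$ be good. By continuity of $B$, there is $0<\delta_n\le2^{-n}\rho/6$ such that the list remains good after translation by any vector of norm $\delta_n$. By (10) and (11), there is $m$ with

$$\langle x_k^n-\tau_m,e_m\rangle>-\delta_n,\qquad\|x_k^n-\tau_m\|\ge\rho/3\qquad(k\le n).$$

Choose $h\in X^*$ with $\|h\|=\langle h,e_m\rangle=1$. Then

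$$(x_1^n+\delta_nh,\dots,x_n^n+\delta_nh,\tau_m)$$

is a good list of length $n+1$. Since $\sum\delta_n<\infty$, the limits $x_k=\lim_nx_k^n$ exist. They satisfy (12) by continuity of $B$. □

The last lemma proves the criterion. With Section 4 in view, we allow all the data to vary:

$$K_n\xrightarrow{M}K,\qquad f_n\to f,\qquad A_n\to A\ \text{ uniformly on bounded sets}.\tag{13}$$

The corresponding forms of (4) and (8) are

$$\begin{cases}\text{there exists }0\le\varepsilon_n\to0\text{ such that } d(A_nu_n+f_n,K_n)\le\varepsilon_n\text{ and}\\ \langle A_nu_n+f_n-v,u_n\rangle\le\varepsilon_n(1+\|v\|)\quad\forall\,v\in K_n,\ n\in\mathbb N,\end{cases}\tag{14}$$

$$d(A_nu_n+f_n,K_n)\to0,\qquad\limsup_{n\to\infty}\frac{\langle A_nu_n+f_n-v,u_n\rangle}{1+\|u_n\|}\le0\quad\forall\,v\in K.\tag{15}$$

**Lemma 4.** *Let $A$ and all $A_n$ be homeomorphisms of $X$ onto $X^*$ satisfying (W). Assume that $A$ satisfies (S), that (13) holds, and that $u$ solves (1). Then (3), (14) and (15) are equivalent.*

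**Proof.** Replacing $A$ by $A+f$ and $A_n$ by $A_n+f_n$, we may assume $f=f_n=0$. Write $\sigma=Au$, $\sigma_n=A_nu_n$ and $B_n=A_n^{-1}$.

*(Step i) (3) implies (14).* We have $\sigma_n\to\sigma$, and (M1) gives $k_n\in K_n$ with $k_n\to\sigma$. So $d(\sigma_n,K_n)\to0$. Next,

$$\langle\sigma_n-v,u_n\rangle\le\langle\sigma-v,u\rangle+|\langle\sigma_n,u_n\rangle-\langle\sigma,u\rangle|+\|v\|\,\|u_n-u\|.$$

It therefore suffices to exclude the existence of $\eta>0$ and, along a subsequence, of $v_n\in K_n$ with $\langle\sigma-v_n,u\rangle\ge\eta(1+\|v_n\|)$. In that case the points $k_n+(v_n-k_n)/(1+\|v_n\|)\in K_n$ would be bounded. A weak cluster point $y$ would belong to $K$ and satisfy $\langle\sigma-y,u\rangle\ge\eta$, contrary to (2).

*(Step ii) (14) implies (15).* For $v\in K$, choose $v_n\in K_n$ with $v_n\to v$. Then

$$\langle\sigma_n-v,u_n\rangle\le\varepsilon_n(1+\|v_n\|)+\|v_n-v\|\,\|u_n\|.$$

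*(Step iii) Convergence of the inverses.* Fix $v\in X^*$ and let $z=Bv$. By continuity of $B$, there is $\delta(v)>0$ such that $\|Ay-v\|\ge3\delta(v)$ when $\|y-z\|=1$. For large $n$, we have $\|A_ny-v\|\ge2\delta(v)$ on this sphere and $\|A_nz-v\|\le\delta(v)$.

The image under $B_n$ of the closed ball of radius $\delta(v)$ about $v$ is then connected, contains $z$ and avoids the sphere. So it lies within distance $1$ of $z$. By (13),

$$AB_ny_n-y_n\to0\qquad\text{whenever }\|y_n-v\|\le\delta(v)\text{ for all large }n.$$

In particular, $y_n\to v$ implies $B_ny_n\to Bv$.

*(Step iv) (15) implies (3).* It suffices to show that every subsequence has a further subsequence converging to $u$. If $u_n\to0$ along a subsequence, then $\sigma_n\to A0$, and (M2) gives $A0\in K$. Thus $0$ solves (1), and $u=0$ by uniqueness. We may therefore assume $\inf\|u_n\|>0$.

We use a device familiar from the study of pseudomonotone inequalities; see, e.g., [15]. Choose unit vectors $h_n\in X^*$ with $\langle h_n,u_n\rangle=\|u_n\|$. For $v\in K$, put

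$$v_n=v+\frac{\max\{0,\langle\sigma_n-v,u_n\rangle\}}{\|u_n\|}\,h_n.$$

By (15), and by (7) applied to $B_n$,

$$v_n\to v,\qquad\langle\sigma_n-v_n,B_ny\rangle\le0\quad\forall\,y\in[v_n,\sigma_n].\tag{16}$$

By Step iii, it is enough to prove that $\sigma_n\to\sigma$. Suppose not, and let $\{v_n\}$ be the sequence in (16) for $v=\sigma$. Along a subsequence, $\|\sigma_n-v_n\|\ge2\rho$ for some $0<\rho\le\delta(\sigma)/2$. Set

$$\theta_n=\frac{\rho}{\|\sigma_n-v_n\|},\qquad\tau_n=v_n+\theta_n(\sigma_n-v_n).$$

We may assume that $\theta_n\to\theta\le\frac12$ and $\tau_n\rightharpoonup\tau$. By convexity of the distance function, $d(\tau_n,K_n)\to0$. Hence $\tau\in K$.

Let $\{v_n'\}$ be the sequence in (16) for $v=\tau$. Then $\langle\sigma_n-v_n',B_nv_n'\rangle\le0$ and $B_nv_n'\to B\tau$, while

$$\theta_n(\sigma_n-v_n')=\tau_n-v_n+\theta_n(v_n-v_n')\rightharpoonup(1-\theta)(\tau-\sigma).$$

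Thus $\langle\tau-\sigma,B\tau\rangle\le0$. Also $\langle\sigma-\tau,B\sigma\rangle\le0$ by (2). Condition (W) yields $\tau=\sigma$.

Finally, put $z_n=B_n\tau_n$ and $g_n=Az_n-\tau_n$. Step iii gives $g_n\to0$, and (16) gives $\langle\tau_n-v_n,z_n\rangle\le0$. Apply (S) to the sequences $Az_n=\tau_n+g_n$ and $v_n+g_n$. We obtain $\tau_n\to\sigma$, which contradicts $\|\tau_n-v_n\|=\rho$. □

**Proof of Theorem 2.** By Lemmas 2 and 3, each of (a) and (c) implies that $A$ is a homeomorphism satisfying (W) and (S), and that (1) is always solvable. Lemma 4 with constant data then gives both (a) and (b). Uniqueness follows from (W). It remains to prove (b)⇒(d)⇒(c).

Assume (b). The first paragraph of the proof of Lemma 2, with (8) in place of (4), shows that $A$ is continuous and satisfies (W). Let $\{u_n\}$ be almost descending and put $e_n=u_n/(1+\|u_n\|)$. From any subsequence extract one with $e_n\rightharpoonup w$, and let $a=\limsup\langle Au_n,e_n\rangle$ along it. By (5),

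$$-\infty\le a\le\langle Au_k,w\rangle+\eta_k\qquad\text{for all }k.$$

Let $K=\{v:\langle v,w\rangle\ge a\}$. If $w=0$ or $a=-\infty$, then $K=X^*$. Otherwise $K$ is a half-space and $d(Au_k,K)\le\eta_k/\|w\|$. In both cases the subsequence satisfies (8) with $f=0$, so it converges. By Proposition 2(ii), the whole sequence converges. This proves (d).

Assume (d). Descending sequences converge, so (W) holds. If $\{Aw_n\}$ converges, then $\{w_n\}$ satisfies (5) with $\eta_k=\sup_{n\ge k}\|Aw_n-Aw_k\|$, and hence converges. Since $A$ is continuous and injective, all the assumptions of Lemma 1 hold. This proves (c). □

By (c), the operators of Example 1 are admissible. That of Example 2 is not.

We now compare admissibility with the usual hypotheses. Recall that $A$ is *coercive* if $\langle Aw,w\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$. It is *of type $(S_+)$* if $w_n\rightharpoonup w$ and $\limsup\langle Aw_n,w_n-w\rangle\le0$ imply $w_n\to w$.

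**Corollary 1.** *(i) A continuous coercive operator of type $(S_+)$ satisfying (W) is admissible. In particular, every continuous strongly monotone operator is admissible.*

*(ii) If $\dim X<\infty$, then $A$ is admissible if and only if it is continuous, coercive and satisfies (W).*

*(iii) A linear operator is admissible if and only if it is bounded and strongly monotone.*

**Proof.** (i) We verify (d). Let $\{u_n\}$ be almost descending. Coercivity and (5) with $k=1$ give a bound $1+\|u_n\|\le M$. From any subsequence extract one with $u_n\rightharpoonup w$, and put $a=\limsup\langle Au_n,u_n\rangle$. Then $a>-\infty$ by Proposition 2(i), and $a\le\langle Au_k,w\rangle+M\eta_k$ by (5). Hence

$$\limsup\langle Au_n,u_n-w\rangle\le a-\liminf\langle Au_k,w\rangle\le0,$$

and $u_n\to w$ along this subsequence. Proposition 2(ii) completes the argument.

(ii) Sufficiency follows from (i), since $(S_+)$ is automatic. Conversely, let $A$ be admissible, $\|w\|=1$ and $c\in\mathbb R$. The solution of (1) for $f=0$ and $K=\{v:\langle v,w\rangle\ge c\}$ has the form $tw$ with $t\ge0$, and $\langle A(tw),w\rangle\ge c$. So the functions $w\mapsto\langle A(tw),w\rangle$ increase to $+\infty$ as $t\to\infty$. By Dini's theorem they do so uniformly on the unit sphere.

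(iii) Only necessity needs proof. An admissible linear $A$ is bounded, and $\langle Aw,w\rangle>0$ for $w\ne0$. Suppose that $\|w_n\|=1$ and $\langle Aw_n,w_n\rangle\to0$. This quadratic form is convex and continuous, hence weakly lower semicontinuous, so $w_n\rightharpoonup0$. Then (8) holds with $K=X^*$ and $f=0$. Since the solution is $0$, we get $w_n\to0$, a contradiction. □

Thus the hypotheses of Theorem 1 are optimal for linear operators, but not for nonlinear ones.

**Remark 1.** Reflexivity is necessary. Suppose that $\phi\in X^{**}\setminus X$, and take $f=0$ and $K=\{v:\phi(v)\ge\phi(A0)+1\}$. A solution $u$ would be nonzero, and $\langle\cdot,u\rangle$ would be bounded below on $K$. So $u$ would be a positive multiple of $\phi$, which is impossible.

## 4. Some Applications

(a) *Dependence on all the data.*

**Theorem 3.** *Let $A$ and all $A_n$ be admissible, assume (13), and let $u$ solve (1). Then (3), (14) and (15) are equivalent for every sequence $\{u_n\}$. In particular, the solutions of*

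$$-u_n\in N_{K_n}(A_nu_n+f_n)$$

*converge to $u$.*

**Proof.** Apply Lemmas 2 and 4. The solutions of the perturbed inclusions satisfy (14). □

Theorem 3 contains Theorems 3 and 4 of [1]. Even for strongly monotone operators, it dispenses with the uniform lower bound on the monotonicity constants assumed there.

(b) *Discretization.* Let $K_n\subset K$ be nonempty finite-dimensional closed convex sets satisfying (M1). Condition (M2) holds because $K$ is weakly closed. So, for admissible $A$, the discrete inclusions $-u_n\in N_{K_n}(Au_n+f)$ are uniquely solvable and $u_n\to u$.

(c) *A penalty method.* Let $X$ be a Hilbert space and let $P_K$ be the projection onto $K$. For $\lambda>0$, consider the equation introduced in [1]:

$$z+\frac1\lambda\big(Az+f-P_K(Az+f)\big)=0.\tag{17}$$

**Theorem 4.** *Let $X$ be a Hilbert space, $A$ admissible, $K\in\mathcal K$ and $f\in X$. Then (17) has a solution for every $\lambda>0$, which is unique if $A$ is monotone. If $\lambda_n\to0$ and $z_n$ is any solution for $\lambda=\lambda_n$, then $z_n$ converges to the solution $u$ of (1).*

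**Proof.** For $r\ge0$, let $K^r\in\mathcal K$ be the sum of $K$ and the closed ball of radius $r$ about $0$. Let $u^r$ solve (1) with $K^r$ in place of $K$. By Theorem 3, $r\mapsto u^r$ is continuous. It vanishes for $r\ge d(A0+f,K)$, so $M=\sup_r\|u^r\|<\infty$.

Equation (17) says that $Az+f+\lambda z$ belongs to $K$ and minimizes $\langle\cdot,z\rangle$ there. For $r=\lambda\|z\|$, the point $-\lambda z$ is the only minimizer of $\langle\cdot,z\rangle$ on the ball of radius $r$. Hence (17) holds if and only if $Az+f$ belongs to $K^r$ and minimizes $\langle\cdot,z\rangle$ on it. The solutions of (17) are therefore exactly the points $u^r$ with $r=\lambda\|u^r\|$.

This scalar equation has a root by the intermediate value theorem, and all its roots lie in $[0,\lambda M]$. Existence and convergence follow, since $u^0=u$. Finally, (17) is inclusion (1) for the operator $A+\lambda I$, which satisfies (W) when $A$ is monotone. □

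## 5. An Example in Contact Mechanics

We consider the bilateral contact problem with Tresca friction from [1, Section 5], now with a power-law material and a variable friction bound.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Let $\mathbb S^d$ be the space of symmetric tensors and $\boldsymbol\varepsilon$ the linearized strain operator. For $1<p<\infty$, with conjugate exponent $p'$, put

$$X=L^p(\Omega;\mathbb S^d),\qquad V=\{\boldsymbol v\in W^{1,p}(\Omega)^d:\boldsymbol v=\mathbf 0\text{ on }\Gamma_1,\ v_\nu=0\text{ on }\Gamma_3\}.$$

Here $v_\nu$ and $\boldsymbol v_\tau$ denote normal and tangential components. By Korn's inequality, $\|\boldsymbol\varepsilon(\boldsymbol v)\|_X$ is an equivalent norm on $V$.

The data are a stiffness $\kappa\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}\kappa>0$, a friction bound $0\le g\in L^{p'}(\Gamma_3)$ and a load $\ell\in V^*$. Define

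$$A\boldsymbol\omega=\kappa|\boldsymbol\omega|^{p-2}\boldsymbol\omega,\qquad j(\boldsymbol v)=\int_{\Gamma_3}g|\boldsymbol v_\tau|\,da-\ell(\boldsymbol v),$$

$$K=\{\boldsymbol\xi\in X^*:\langle\boldsymbol\xi,\boldsymbol\varepsilon(\boldsymbol v)\rangle+j(\boldsymbol v)\ge0\ \ \forall\,\boldsymbol v\in V\}.$$

As in [1], the problem for the strain field is

$$-\boldsymbol\omega\in N_K(A\boldsymbol\omega).\tag{18}$$

**Theorem 5.** *Inclusion (18) has a unique solution, for which (3), (4) and (8) are equivalent. The solution depends continuously on data $(\kappa,g,\ell)$ of the above kind, in the norm of $L^\infty(\Omega)\times L^{p'}(\Gamma_3)\times V^*$.*

**Proof.** The operator $A$ is the duality map, with gauge $t^{p-1}$, of the uniformly convex and uniformly smooth norm $(\int_\Omega\kappa|\boldsymbol\omega|^p\,dx)^{1/p}$. It is therefore continuous, strictly monotone, coercive and of type $(S_+)$. By Corollary 1, it is admissible. The set $K$ is closed and convex. It is nonempty because, by the Hahn–Banach theorem, $\ell=\langle\boldsymbol\xi,\boldsymbol\varepsilon(\cdot)\rangle$ for some $\boldsymbol\xi\in X^*$. Theorem 2 applies.

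Let $(\kappa_n,g_n,\ell_n)\to(\kappa,g,\ell)$. Then $A_n\to A$ uniformly on bounded sets. The trace theorem gives $|j_n(\boldsymbol v)-j(\boldsymbol v)|\le\delta_n\|\boldsymbol\varepsilon(\boldsymbol v)\|_X$ with $\delta_n\to0$. For $\boldsymbol\xi\in K$, the continuous convex function

$$\boldsymbol v\mapsto\langle\boldsymbol\xi,\boldsymbol\varepsilon(\boldsymbol v)\rangle+j_n(\boldsymbol v)+\delta_n\|\boldsymbol\varepsilon(\boldsymbol v)\|_X$$

has a minimum at $\mathbf 0$. The sum and chain rules for subdifferentials give $\boldsymbol\eta\in X^*$ with $\|\boldsymbol\eta\|\le\delta_n$ and $\boldsymbol\xi+\boldsymbol\eta\in K_n$. Exchanging $K$ and $K_n$, we see that their Hausdorff distance is at most $\delta_n$. Theorem 3 completes the proof. □

For $p\ne2$, this problem lies outside the scope of Theorem 1.

## 6. An Application in Solid Mechanics

In [1, Section 6], a linear elastic element is placed in parallel with an element whose stress is constrained to a set $K\subset\mathbb S^d$. The resulting constitutive law is (1), with $f$ the total stress and $-u$ the strain. Its regularization is (17).

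We replace the linear element by one whose stiffness depends on the direction of the strain:

$$A\boldsymbol\omega=\mu(\boldsymbol\omega/|\boldsymbol\omega|)\,|\boldsymbol\omega|^{p-2}\boldsymbol\omega,\qquad A\mathbf 0=\mathbf 0.$$

Here $p>1$, and $\mu$ is a positive, even, continuous function on the unit sphere of $\mathbb S^d$. Since $A$ is odd, the derivation in [1] is unchanged.

Such an operator need not be monotone. For example, take $p=2$, $d\ge2$, orthonormal tensors $\boldsymbol e_0,\boldsymbol e_1$ and $\mu(\boldsymbol e)=1+12(\boldsymbol e\cdot\boldsymbol e_0)^2$. For $\boldsymbol w=\boldsymbol e_0+\boldsymbol e_1$ and $\boldsymbol z=3\boldsymbol e_1$, we find $(A\boldsymbol w-A\boldsymbol z)\cdot(\boldsymbol w-\boldsymbol z)=-1$.

**Theorem 6.** *For this operator, every nonempty closed convex $K\subset\mathbb S^d$ and every stress $f\in\mathbb S^d$, the law (1) has a unique solution. The regularized law (17) is solvable for every $\lambda>0$, and all its solutions converge to that of (1) as $\lambda\to0$.*

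**Proof.** The operator $A$ is a homeomorphism preserving each ray from the origin. By Example 1 it satisfies (c). Apply Theorems 2 and 4. □

## 7. Conclusions

Theorem 2 identifies the operators for which inclusion (1) is solvable and the criterion of [1] is valid for all sets and loads. For these operators, the criterion can be tested one point of $K$ at a time and remains valid under the perturbations (13) by admissible operators. It also yields the convergence of discrete approximations and, in Hilbert spaces, of penalized ones.

Our conditions are necessary when $K$ ranges over all closed convex sets. For a single prescribed set we claim only their sufficiency. The arguments give no rates of convergence, and we have not treated multivalued operators or evolutionary inclusions.

## References

1. Sofonea, M.; Tarzia, D.A. A convergence criterion for a class of stationary inclusions in Hilbert spaces. *Axioms* **2024**, *13*, 52.
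2. Gariboldi, C.; Ochal, A.; Sofonea, M.; Tarzia, D.A. A convergence criterion for elliptic variational inequalities. arXiv:2309.04805.
3. Sofonea, M.; Tarzia, D.A. Convergence results for history-dependent variational inequalities. *Axioms* **2024**, *13*, 316.
4. Hu, R.; Fang, Y.-P. Well-posedness of inverse variational inequalities. *J. Convex Anal.* **2008**, *15*, 427–437.
5. Qu, X.; Li, W.; Xing, C.; Luo, X. Stability analysis for set-valued inverse mixed variational inequalities in reflexive Banach spaces. *J. Inequal. Appl.* **2023**, *2023*, 151.
6. Mosco, U. Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.* **1969**, *3*, 510–585.
7. Browder, F.E. *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*; Proc. Sympos. Pure Math. 18, Part 2; American Mathematical Society: Providence, RI, USA, 1976.
8. Fan, K.; Glicksberg, I. Some geometric properties of the spheres in a normed linear space. *Duke Math. J.* **1958**, *25*, 553–568.
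9. Arendt, W.; Chalendar, I.; Eymard, R. Galerkin approximation of linear problems in Banach and Hilbert spaces. arXiv:1908.03326.
10. Samuelson, P.A. A note on the pure theory of consumer's behaviour. *Economica* **1938**, *5*, 61–71.
11. Karamardian, S.; Schaible, S. Seven kinds of monotone maps. *J. Optim. Theory Appl.* **1990**, *66*, 37–46.
12. Yao, J.-C. Variational inequalities with generalized monotone operators. *Math. Oper. Res.* **1994**, *19*, 691–705.
13. Hartman, P.; Stampacchia, G. On some non-linear elliptic differential-functional equations. *Acta Math.* **1966**, *115*, 271–310.
14. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
15. Shehu, Y.; Iyiola, O.S.; Li, X.-H.; Dong, Q.-L. Convergence analysis of projection method for variational inequalities. arXiv:2101.09081.
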